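\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\define}{\triangleq}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\begin{document}
\title{A Short Proof of Local Stability for Low-Gain Integral Control with Contracting Reduced Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Simpson-Porco concerns integral control of a nonlinear plant with continuously differentiable Lipschitz data and uniformly exponentially stable equilibria. It states that if the reduced dynamics are uniformly contracting on closed forward-invariant sets, then every gain below a threshold independent of the constant disturbance yields a locally exponentially stable equilibrium with zero error. We derive this theorem from one identity for the eigenvectors of the closed-loop Jacobian. The proof needs no converse Lyapunov theorem, composite Lyapunov function, or singular perturbation theorem, and it gives the threshold in terms of the constants in the hypotheses. For a scalar error, the threshold can be chosen independently of the contraction rate.
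\end{abstract}

\begin{IEEEkeywords}
Integral control, nonlinear systems, contraction, linearization, small gain
\end{IEEEkeywords}

\section{Introduction}

A slow integrator is the usual remedy for steady-state error in a system that is already stable. Its appeal is that the design rests mainly on steady-state information, which is often all one has. Since the disturbance is unknown, one gain must serve at every operating point that the disturbance can produce. The frequency controller of a power grid, for instance, is not retuned each time the load changes.

For linear time-invariant (LTI) plants the situation is classical. Suppose an exponentially stable plant with transfer matrix $G(s)$ from the input $u$ to the error $e$ is controlled by
\[
\dot\eta=-\varepsilon e,\qquad u=K\eta .
\]
By the work of Davison \cite{Davison} and Morari \cite{Morari}, the loop is stable for all small $\varepsilon>0$ whenever $-G(0)K$ is Hurwitz; see \cite{LT} for infinite-dimensional plants. A constant additive disturbance only shifts the equilibrium, so it has no bearing on the admissible gains.

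For nonlinear plants, Desoer and Lin \cite{DL} obtained a low-gain theorem under strong monotonicity of the steady-state map. Simpson-Porco \cite[Thm.~3.1]{SP} weakened monotonicity to contraction of the reduced dynamics in an arbitrary norm. His proof estimates a Dini derivative for the slow variable, obtains a parameter-dependent Lyapunov function for the plant from a converse theorem, and bounds the cross terms in a composite function. Related results for saturating integrators, which also describe a region of attraction, appear in \cite{WN,LW}. The more recent arguments in \cite{CBD,GPKB} and, in discrete time, \cite{CBSNC} avoid converse theorems and reach nonlocal conclusions. They do so under contraction hypotheses on the fast dynamics, which \cite{SP} does not impose.

The conclusion of \cite[Thm.~3.1]{SP} is local, so one may try to linearize and quote the LTI result. This gives a threshold for each disturbance separately. It does not give the theorem, because the disturbances need not range over a compact set, and the thresholds could have infimum zero (see Example~\ref{Ex:Lip}). What is needed is a uniform estimate, and the purpose of this note is to show that one can be had in a few lines.

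\paragraph*{Contributions}
Section~\ref{Sec:Main} proves \cite[Thm.~3.1]{SP}, including uniformity in the disturbance, for an arbitrary contraction norm and a plant that is only locally stable. The hypotheses are those used in the original proof. We write out the regularity conventions that are tacit there, notably that the error map is Lipschitz in the input and that the invariant sets are closed. All of the two-time-scale analysis is replaced by the identity \eqref{Eq:Loop}. Lipschitz continuity of the Jacobians and convexity of the invariant sets are not used. Section~\ref{Sec:Power} specializes the identity to a scalar error and to frequency control.

The tools are old. Linearization is a textbook approach to integral control \cite[Sec.~12.4]{Khalil}. Frequency-domain estimates are standard for linear low-gain control \cite{Morari,LT}, and small-gain bounds for linear singular perturbations go back to Sandell \cite{Sandell}; see also \cite{ChenLin}. Finding an equilibrium from the decay of the velocity is a familiar contraction argument \cite{LS}. Our contribution is to combine these ideas into a short proof of the uniform nonlinear theorem.

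\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the induced matrix norm. The induced norm of a real matrix is the same over $\real$ and over $\mathbb{C}$. The imaginary unit is $\mathrm{j}$, and $\mathrm{col}(y,v)$ stacks two vectors. As in \cite{SP}, exponential stability means local exponential stability.

\section{Problem Setup and Assumptions}

The plant and the controller are
\begin{align}
\dot x&=f(x,u,w), & e&=h(x,u,w),\label{Eq:Plant}\\
\dot\eta&=-\varepsilon e, & u&=k(\eta),\label{Eq:Ctrl}
\end{align}
where $x\in\real^n$, $u\in\real^m$, $e,\eta\in\real^p$, and $w\in\real^{n_w}$ is constant. Fix a set $\mathcal X$ of states and a set $\mathcal I$ of pairs $(u,w)$, and put
\[
\mathcal U_w=\{u \mid (u,w)\in\mathcal I\},\qquad
\mathcal W=\{w \mid \mathcal U_w\neq\emptyset\}.
\]
None of these sets is assumed bounded.

\begin{assumption}[\bf Plant and Controller]
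There are positive constants $L_h,L_\pi,L_k,M,\alpha,r$ for which the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $w\in\mathcal W$, the maps $f$ and $h$ are $C^1$ in $(x,u)$ near $\mathcal X\times\mathcal U_w$, and $h$ is $L_h$-Lipschitz in $(x,u)$ on $\mathcal X\times\mathcal U_w$.
\item\label{A2} There is a $C^1$, $L_\pi$-Lipschitz map $\pi_x:\mathcal I\to\mathcal X$ with $f(\pi_x(u,w),u,w)=0$ on $\mathcal I$.
\item\label{A3} For each constant $(u,w)\in\mathcal I$, the solutions of \eqref{Eq:Plant} starting within distance $r$ of $\bar x=\pi_x(u,w)$ satisfy
\[
\|x(t)-\bar x\|\le Me^{-\alpha t}\|x(0)-\bar x\|,\qquad t\ge0 .
\]
\item\label{A4} The map $k:\real^p\to\real^m$ is $C^1$ and $L_k$-Lipschitz.
\end{enumerate}
\end{assumption}

As in \cite{SP}, we treat derivatives as on open sets: identities may be differentiated, and Lipschitz constants bound Jacobians. By continuity, this is also valid at boundary points that are limits of interior points.

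Replacing the plant by its equilibrium input-to-error map $\pi(u,w)\define h(\pi_x(u,w),u,w)$ and rescaling time gives the \emph{reduced dynamics}
\begin{equation}\label{Eq:Reduced}
\dot\eta=F_{\rm s}(\eta,w)\define-\pi(k(\eta),w).
\end{equation}

In \cite{SP}, $f$ and the Jacobians are also assumed Lipschitz, which we do not need. The wording there could be read as asking for Lipschitz continuity of $h$ in $x$ only. The proof, however, uses it in $(x,u)$ \cite[Eq.~(23)]{SP}, and the theorem requires this reading.

\begin{example}[\bf Failure of Uniformity]\label{Ex:Lip}
Identify $\real^2$ with $\mathbb C$, let $w\in\real$, and consider
\[
\dot x=-x+u,\qquad e=2x+(\mathrm jw-1)u,\qquad k(\eta)=\eta .
\]
The maps $f,h$ and their Jacobians are Lipschitz in $x$, uniformly in $(u,w)$, and \ref{A2}--\ref{A4} hold. The reduced dynamics $\dot\eta=-(1+\mathrm jw)\eta$ contract globally at rate $1$ for every $w$. The closed loop is linear, with complex characteristic polynomial
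\[
(\lambda+1)(\lambda-\varepsilon+\mathrm j\varepsilon w)+2\varepsilon .
\]
This vanishes at $\lambda=\mathrm j$ when $w=1-1/\varepsilon$. Hence no $\varepsilon>0$ gives exponential stability for all $w$. \hfill$\square$
\end{example}

\section{A Short Proof of the Low-Gain Stability Theorem}\label{Sec:Main}

Let $\|\cdot\|_{\rm s}$ be a norm on $\real^p$, with matrix measure
\[
\mu_{\rm s}(J)\define\lim_{\delta\to0^+}\tfrac1\delta\big(\|I+\delta J\|_{\rm s}-1\big).
\]
Choose $c,c'>0$ with $c\|v\|\le\|v\|_{\rm s}\le c'\|v\|$ on $\real^p$, and set $\kappa=c'/c$. We use three textbook facts, none of which involves a small parameter.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Coppel's inequality} \cite{Coppel}. If $\dot v=J(t)v$, where $J$ is continuous and $\mu_{\rm s}(J(t))\le-\rho$, then $\|v(t)\|_{\rm s}\le e^{-\rho t}\|v(0)\|_{\rm s}$ for $t\ge0$. Hence $\|v(t)\|\le\kappa e^{-\rho t}\|v(0)\|$.
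\item\label{F2} \emph{Differentiability of the flow} \cite[Ch.~V]{Hartman}. If a $C^1$ vector field has Jacobian $A$ at an equilibrium, then its time-$t$ flow has derivative $e^{At}$ there.
\item\label{F3} \emph{Stability by linearization} \cite[Cor.~4.3]{Khalil}. If this Jacobian is Hurwitz, then the equilibrium is exponentially stable.
\end{enumerate}

\begin{theorem}[\bf Stability under Low-Gain Integral Control \cite{SP}]\label{Thm:Main}
Suppose that \ref{A1}--\ref{A4} hold and that
\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{A5} for every $w\in\mathcal W$, the system \eqref{Eq:Reduced} has a nonempty closed forward-invariant set $\mathcal C_w$ with $k(\mathcal C_w)\subseteq\mathcal U_w$;
\item\label{A6} for some norm $\|\cdot\|_{\rm s}$ and some $\rho>0$,
\[
\mu_{\rm s}\big(\tfrac{\partial F_{\rm s}}{\partial\eta}(\eta,w)\big)\le-\rho
\quad\text{for all } w\in\mathcal W,\ \eta\in\mathcal C_w .
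\]
\end{enumerate}
Put $L_{\rm s}=L_hL_k(1+L_\pi)$ and
\begin{equation}\label{Eq:Threshold}
\varepsilon^\star=\frac{\alpha\rho}{ML_hL_\pi L_k\,(\rho+\kappa L_{\rm s})}.
\end{equation}
Then, for all $\varepsilon\in(0,\varepsilon^\star)$ and all $w\in\mathcal W$, the system \eqref{Eq:Plant}--\eqref{Eq:Ctrl} has an isolated, exponentially stable equilibrium $(\bar x,\bar\eta)$ with $h(\bar x,k(\bar\eta),w)=0$.
\end{theorem}

In \cite{SP} the sets $\mathcal C_w$ are assumed convex, and their closedness is implicit in the appeal to the contraction theorem for an equilibrium in $\mathcal C_w$. Remark~\ref{Rem:Closed} covers sets that are not closed.

The idea of the proof is that the deviation of the plant from steady state is driven by the \emph{velocity} of the integrator, which is $-\varepsilon e$. The error $e$ is in turn that deviation, filtered by the sensitivity function of the reduced loop. In this filter $\varepsilon$ only rescales frequency, so the gain around the loop is $O(\varepsilon)$.

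\begin{pfof}{Theorem~\ref{Thm:Main}}
Fix $w\in\mathcal W$ and $\varepsilon\in(0,\varepsilon^\star)$.

\emph{Step \#1 --- The Equilibrium:}
Take a solution $\eta(t)$ of \eqref{Eq:Reduced} in $\mathcal C_w$. Since $\ddot\eta=\frac{\partial F_{\rm s}}{\partial\eta}(\eta,w)\dot\eta$, its velocity decays exponentially by \ref{A6} and \ref{F1}. Thus $\eta(t)$ converges to some $\bar\eta\in\mathcal C_w$, and $F_{\rm s}(\bar\eta,w)=\lim\dot\eta(t)=0$. With $\bar x=\pi_x(k(\bar\eta),w)$, the point $(\bar x,\bar\eta)$ is a closed-loop equilibrium with zero error.

\smallskip
\emph{Step \#2 --- The Linearization:}
At this point, define
\[
A=\frac{\partial f}{\partial x},\quad
C=\frac{\partial h}{\partial x},\quad
S=\frac{\partial\pi_x}{\partial u}\frac{\partial k}{\partial\eta},\quad
J=\frac{\partial F_{\rm s}}{\partial\eta}.
\]
Differentiating the identity in \ref{A2} and the definition of $F_{\rm s}$ gives
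\begin{equation}\label{Eq:Chain}
\frac{\partial f}{\partial u}\frac{\partial k}{\partial\eta}=-AS,\qquad
\frac{\partial h}{\partial u}\frac{\partial k}{\partial\eta}=-J-CS .
\end{equation}
The closed-loop Jacobian is therefore
\[
\mathcal A=\begin{bmatrix}A&-AS\\-\varepsilon C&\varepsilon(J+CS)\end{bmatrix},
\]
and the Lipschitz assumptions give
\begin{equation}\label{Eq:Lip}
\|C\|\le L_h,\qquad \|S\|\le L_\pi L_k,\qquad \|J\|\le L_{\rm s}.
\end{equation}
Moreover, for $t\ge0$,
\begin{equation}\label{Eq:Exp}
\|e^{At}\|\le Me^{-\alpha t},\qquad \|e^{Jt}\|\le\kappa e^{-\rho t}.
\end{equation}
For the first bound, put $x(0)=\bar x+\delta y$ in \ref{A3}, divide by $\delta$, and let $\delta\to0^+$ using \ref{F2}. The second is \ref{F1}. Taking Laplace transforms of $e^{At}$ and $e^{Jt}$, we see that for $\operatorname{Re}s\ge0$ both resolvents exist and
\begin{equation}\label{Eq:Res}
\|(sI-A)^{-1}\|\le M/\alpha,\qquad \|(sI-J)^{-1}\|\le\kappa/\rho .
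\end{equation}

\smallskip
\emph{Step \#3 --- The Eigenvalues:}
Suppose that $\mathcal A\,\mathrm{col}(y,v)=\lambda\,\mathrm{col}(y,v)$ with $\operatorname{Re}\lambda\ge0$. In terms of $\xi=y-Sv$ and $z=\lambda/\varepsilon$, the two block rows read
\begin{equation}\label{Eq:Rows}
(\lambda I-A)\xi=-\varepsilon zSv,\qquad (zI-J)v=-C\xi .
\end{equation}
Eliminating $v$ and using $z(zI-J)^{-1}=I+J(zI-J)^{-1}$, we obtain
\begin{equation}\label{Eq:Loop}
\xi=\varepsilon\,(\lambda I-A)^{-1}S\,\big[I+J(zI-J)^{-1}\big]\,C\xi .
\end{equation}
By \eqref{Eq:Lip} and \eqref{Eq:Res},
\[
\|\xi\|\le\varepsilon\,\frac M\alpha\,L_\pi L_k\Big(1+\frac{\kappa L_{\rm s}}{\rho}\Big)L_h\|\xi\|
=\frac{\varepsilon}{\varepsilon^\star}\|\xi\| .
\]
Hence $\xi=0$. Then $v=0$ by \eqref{Eq:Rows}, and $y=\xi+Sv=0$. So $\mathcal A$ is Hurwitz, and $(\bar x,\bar\eta)$ is exponentially stable by \ref{F3}. It is isolated because it attracts all nearby points.
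\end{pfof}

The vector $\xi$ is the linearization of the usual boundary-layer variable, which is also used in \cite{SP}. The threshold \eqref{Eq:Threshold} has the same form as the one found in \cite[Thm.~1]{CBSNC} for discrete-time systems whose fast operator contracts toward its fixed points. Unlike a composite Lyapunov function, our argument does not directly estimate the region of attraction; no such estimate is part of \cite[Thm.~3.1]{SP}.

\begin{remark}[\bf Invariant Sets That Are Not Closed]\label{Rem:Closed}
Closedness serves only to keep the equilibrium in the domain of the model. Without it, Step~\#1 still gives a limit $\bar\eta$, and $\pi_x(k(\eta(t)),w)$ has a limit $\bar x$ by Lipschitz continuity. The conclusion holds with the same $\varepsilon^\star$ whenever $f$ and $h$ are defined and $C^1$ near $(\bar x,k(\bar\eta))$. Indeed, $f$ and $h$ vanish there by continuity. The relations \eqref{Eq:Chain}--\eqref{Eq:Exp} hold at every point $(\pi_x(k(\eta),w),\eta)$ with $\eta\in\mathcal C_w$. They pass to the limit along a sequence of times for which the bounded matrices $S$ and $J$ converge, and the rest of the proof uses nothing else. Some condition of this kind is necessary: the plant $\dot x=-x+u$, $e=x$, defined only for $u>0$, with $k(\eta)=\eta$ and $\mathcal C_w=(0,\infty)$, has no equilibrium with zero error. \hfill$\square$
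\end{remark}

\subsection{Application to Scalar Errors and Frequency Control}\label{Sec:Power}

When $p=1$, the matrix $J$ is a negative number. The bracket in \eqref{Eq:Loop} is then $z/(z-J)$, which has modulus at most one for $\operatorname{Re}z\ge0$. Thus, under \ref{A1}--\ref{A4} alone, Steps~\#2 and~\#3 prove the following. If $k(\bar\eta)\in\mathcal U_w$, $F_{\rm s}(\bar\eta,w)=0$ and $\frac{\partial F_{\rm s}}{\partial\eta}(\bar\eta,w)<0$, then the equilibrium $(\pi_x(k(\bar\eta),w),\bar\eta)$ is exponentially stable whenever
\begin{equation}\label{Eq:Scalar}
0<\varepsilon<\frac{\alpha}{ML_hL_\pi L_k}.
\end{equation}
This range does not depend on the contraction rate, whereas the threshold constructed in \cite{SP} tends to zero with that rate.

In the frequency control model of \cite[Sec.~III-A]{SP}, the error is the frequency deviation, $w$ is the load imbalance, and $\pi(u,w)=(\sum_iu_i-w)/\beta$ with $\beta>0$. Assume \ref{A1}--\ref{A4}. The conditions on $\bar\eta$ become
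\[
k(\bar\eta)\in\mathcal U_w,\qquad \textstyle\sum_ik_i(\bar\eta)=w,\qquad \sum_ik_i'(\bar\eta)>0 .
\]
Any one gain satisfying \eqref{Eq:Scalar} locally stabilizes all such operating points. In particular, the allocation functions $k_i$ may saturate smoothly and need not be strongly monotone.

\section{Conclusions}

For a uniformly exponentially stable plant with $C^1$ Lipschitz data and uniformly contracting reduced dynamics, local stability under low-gain integral control follows from two resolvent bounds and one eigenvector identity. The threshold is uniform in the disturbance because the bounds are. A natural next question is whether an equally short argument can also give useful estimates of the region of attraction.

\end{document}
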